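# A Short Proof of the Generalization Bound for Model Preserving Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

A trained network can be pruned by computing an interpolative decomposition of its activations on unlabeled data. Chee, Renz, Damle, and De Sa bound the risk of the resulting one hidden layer model using the pseudo-dimension of neural networks. We give a much shorter proof that needs no such measure of complexity. The pruning error is a linear function of the original activations, so it suffices to control one eigenvalue of one random matrix. A variance calculation and McDiarmid's inequality do this. The resulting bound is also stronger: the term that depends on the input dimension and the width is replaced by the number 1, and all other constants are unchanged.

## 1 Introduction

Pruning methods that work from data choose a smaller network to match a larger one on a finite sample. The two networks should then also agree on new inputs. Chee et al. [1] prove such a guarantee for pruning with an interpolative decomposition (ID). For a network with $d$ inputs and $m$ hidden neurons, pruned to accuracy $\epsilon$ on $n$ samples, their Theorem 4.1 bounds the mean squared difference between the two networks by

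$$
\mathcal R_{ID}\le \epsilon^2M+\frac{M(1+\|T\|_2)^2}{\sqrt n}\left(\sqrt{2p\log\frac{en}{p}}+\sqrt{\frac{\log(1/\delta)}{2}}\right),\qquad p=\zeta dm\log(dm), \tag{1}
$$

with probability $1-\delta$. Here $T$ is the interpolation matrix, $M$ measures the scale of the network, and $\zeta$ is a constant that may depend on the activation function.

The difficulty is that the pruned network depends on the sample. In [1] this is handled by uniform convergence over a class of neural networks, which takes two substantial theorems. The first is a generalization bound in terms of pseudo-dimension [2, Theorem 11.8], built from McDiarmid's inequality, symmetrization, Massart's lemma, and Sauer's lemma. The second is a pseudo-dimension estimate for piecewise linear networks [3], obtained by counting sign patterns of polynomials.

Of these ingredients we keep only McDiarmid's inequality. Pruning creates no new neurons, so every possible pruning error is a linear combination of the same $m$ functions. Its true and empirical risks are then quadratic forms in two matrices, and neither matrix depends on how we prune.

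The paper makes two contributions.

- **An elementary proof.** We prove the bound with two lemmas of a few lines each. No result of [1] is assumed, and we include the textbook proof of McDiarmid's inequality so that nothing is hidden in a citation.
- **A dimension free bound.** The term $\sqrt{2p\log(en/p)}$ becomes $1$, for every activation function and simultaneously for all IDs of the sample. This confirms the suspicion in [1, Remarks 4.3] that the term is loose.

## 2 Related Work

The only earlier proof of (1) that we know is the one in [1]. We keep its splitting of the risk, and we rederive its estimate of the empirical risk. The step we replace is the passage from the sample to the distribution.

Our tool for that step comes from the literature on kernel methods. Combining a variance calculation with McDiarmid's inequality [4] to estimate a second moment matrix is a standard argument, found in Shawe-Taylor and Cristianini [5] and Zwald and Blanchard [6]. Lemma 4.3 is a one-sided version of it, and we claim no novelty for that lemma. Shawe-Taylor et al. [7] likewise bound the reconstruction error of a data dependent subspace without reference to the dimension.

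Within network compression, the closest work is that of George and Saab [8] on quantization. They control a population quadratic error by a regularized empirical one, uniformly over error vectors, and we use the same kind of reduction. Other pruning methods that reconstruct discarded neurons linearly have been analyzed by Suzuki et al. [9] and by Zhang and Yang [10], whose sampling terms grow with the retained width. Our observation is that the classical second moment argument proves the theorem of [1], constants included.

## 3 Interpolative decompositions

We need only the defining inequality of an ID. How it is computed plays no role.

**Definition 3.1** (Interpolative decomposition [1])**.** Given $A\in\mathbb R^{n\times m}$ and $\epsilon\ge0$, a set $\mathcal I\subseteq[m]$ and a matrix $T\in\mathbb R^{|\mathcal I|\times m}$ form an *$\epsilon$-accurate ID* of $A$ if

$$
\|A-A_{:,\mathcal I}T\|_2\le\epsilon\|A\|_2 .
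$$

We write $P=I_{:,\mathcal I}$ for the corresponding columns of the $m\times m$ identity. Thus $A_{:,\mathcal I}=AP$ and $\|P\|_2\le1$.

## 4 Generalization of pruned networks

Let $(x,y)\sim\mathcal D$, where $\mathcal D$ is supported on a compact set $\Omega_x\times\Omega_y\subset\mathbb R^d\times\mathbb R$. Fix weights $W\in\mathbb R^{d\times m}$ and $u\in\mathbb R^m$, and a measurable activation function $g$ applied entrywise. The full model is

$$
h(x)=u^\top z(x),\qquad z(x)=g(W^\top x).
$$

Set $B=\sup_{x\in\Omega_x}\|z(x)\|_2^2$ and $M=B\|u\|_2^2$. We assume $0<B<\infty$, since otherwise the bound on $\mathcal R_{ID}$ is trivial or vacuous.

Draw unlabeled inputs $x_1,\dots,x_n$ i.i.d. from $\mathcal D$, and let $Z\in\mathbb R^{m\times n}$ have columns $z_i=z(x_i)$. Given an ID $(\mathcal I,T)$ of $Z^\top$, the method of [1] takes $\widehat W=W_{:,\mathcal I}$ and $\widehat u=Tu$. Because $g$ acts entrywise, the pruned model is

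$$
\widehat h(x)=\widehat u^\top g(\widehat W^\top x)=(PTu)^\top z(x). \tag{2}
$$

With expectations taken over a fresh pair $(x,y)$, define

$$
\mathcal R_0=\mathbb E\,(h(x)-y)^2,\qquad
\mathcal R_p=\mathbb E\,(\widehat h(x)-y)^2,\qquad
\mathcal R_{ID}=\mathbb E\,(h(x)-\widehat h(x))^2 .
$$

### 4.1 A dimension free bound

We state the results here and prove them in Appendix A.

**Theorem 4.1** (One hidden layer)**.** *Every pruned model satisfies*

$$
\mathcal R_p\le\mathcal R_{ID}+\mathcal R_0+2\sqrt{\mathcal R_{ID}\mathcal R_0}. \tag{3}
$$

*For any $n\ge1$ and $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. For all $\epsilon\ge0$ and all $\epsilon$-accurate IDs $(\mathcal I,T)$ of $Z^\top$,*

$$
\mathcal R_{ID}\le\epsilon^2M+\frac{M(1+\|T\|_2)^2}{\sqrt n}\left(1+\sqrt{\frac{\log(1/\delta)}{2}}\right). \tag{4}
$$

The proof compares the true and empirical second moment matrices of the activations,

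$$
\Sigma=\mathbb E\,z(x)z(x)^\top,\qquad \widehat\Sigma=\frac1nZZ^\top=\frac1n\sum_{i=1}^nz_iz_i^\top .
$$

The first lemma is deterministic and contains everything we use about the ID.

**Lemma 4.2.** *For an $\epsilon$-accurate ID of $Z^\top$, the vector $v=(I-PT)u$ satisfies*

$$
\mathcal R_{ID}=v^\top\Sigma v,\qquad v^\top\widehat\Sigma v\le\epsilon^2M,\qquad \|v\|_2\le(1+\|T\|_2)\|u\|_2 .
$$

The second lemma contains all of the probability and makes no reference to pruning.

**Lemma 4.3.** *With probability at least $1-\delta$, the largest eigenvalue of $\Sigma-\widehat\Sigma$ satisfies*

$$
\lambda_{\max}(\Sigma-\widehat\Sigma)\le\frac B{\sqrt n}\left(1+\sqrt{\frac{\log(1/\delta)}2}\right).
$$

**Remarks 4.4.** The event in Lemma 4.3 does not involve $\epsilon$, $\mathcal I$, or $T$. All three may therefore be chosen after seeing the data, and the random quantity $\|T\|_2$ can appear in (4) with no further argument.

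### 4.2 Recovering the original bound

To obtain the theorem of [1], it remains to compare $1$ with $\sqrt{2p\log(en/p)}$.

**Corollary 4.5** (Theorem 4.1 of [1])**.** *Take any $\zeta\ge1$, whatever the activation function. Let $dm\ge2$ and $p=\zeta dm\log(dm)$. Then (3) holds, and (1) holds with probability at least $1-\delta$, for all $n\ge p$ and indeed for all $n\ge(p+1)/e$.*

**Remarks 4.6.** No range of $n$ is stated in [1], but $n\ge p$ is implicit there. The term $p\log(en/p)$ comes from the estimate $\sum_{j\le p}\binom nj\le(en/p)^p$ that accompanies Sauer's lemma, which assumes $n\ge p$. Corollary 4.5 covers this range and more.

When $dm=1$ or $en<p$, the right side of (1) is undefined. This leaves at most one integer $n$, satisfying $p\le en<p+1$, where the first square root in (1) can vanish. Appendix B shows that (1), read literally, can be false there. The bound (4) holds in all of these cases.

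## 5 Limitations and future work

Like the theorem it reproves, our result concerns a fixed network with one hidden layer, squared loss, and pruning data drawn from the test distribution. It makes no claim about reusing the data on which $W$ was trained. We also do not estimate $\|T\|_2$, which depends on the ID algorithm and can be measured after pruning. A natural next step is iterative pruning of deep networks, where the activations entering a layer depend on earlier pruning decisions.

# Appendix

## A Proofs

**Proof of Theorem 4.1.** The triangle inequality in $L^2(\mathcal D)$ gives $\sqrt{\mathcal R_p}\le\sqrt{\mathcal R_{ID}}+\sqrt{\mathcal R_0}$, and squaring yields (3). On the event of Lemma 4.3, Lemma 4.2 gives, for every $\epsilon$-accurate ID,

$$
\mathcal R_{ID}=v^\top\widehat\Sigma v+v^\top(\Sigma-\widehat\Sigma)v
\le\epsilon^2M+\frac{B\|v\|_2^2}{\sqrt n}\left(1+\sqrt{\frac{\log(1/\delta)}2}\right).
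$$

Since $B\|v\|_2^2\le M(1+\|T\|_2)^2$, this proves (4). ∎

**Proof of Lemma 4.2.** By (2), $h(x)-\widehat h(x)=v^\top z(x)$, so $\mathcal R_{ID}=v^\top\Sigma v$. Definition 3.1 and the inequality $\|Z\|_2^2\le\|Z\|_F^2\le nB$ give

$$
v^\top\widehat\Sigma v=\frac1n\|(Z^\top-Z^\top PT)u\|_2^2\le\frac{\epsilon^2}{n}\|Z\|_2^2\|u\|_2^2\le\epsilon^2M .
$$

The bound on $\|v\|_2$ follows from the triangle inequality and $\|P\|_2\le1$. ∎

**Proof of Lemma 4.3.** Consider the function of the sample

$$
F=\lambda_{\max}(\Sigma-\widehat\Sigma)=\max_{\|a\|_2=1}\left(a^\top\Sigma a-\frac1n\sum_{i=1}^n(a^\top z_i)^2\right).
$$

The matrices $z_iz_i^\top$ are i.i.d. with mean $\Sigma$, and $\|z_iz_i^\top\|_F=\|z_i\|_2^2\le B$. Adding the variances of the entries of $\widehat\Sigma$, we get

$$
\mathbb EF\le\left(\mathbb E\|\Sigma-\widehat\Sigma\|_F^2\right)^{1/2}
=\left(\frac{\mathbb E\|z_1z_1^\top\|_F^2-\|\Sigma\|_F^2}{n}\right)^{1/2}\le\frac B{\sqrt n}.
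$$

Each $(a^\top z_i)^2$ lies in $[0,B]$. Replacing one sample therefore changes every expression under the maximum, and hence $F$, by at most $B/n$. McDiarmid's inequality (Lemma A.1) with $c=B/n$ completes the proof. ∎

**Proof of Corollary 4.5.** We have $p\ge2\log2>1$, so $n\ge p$ implies $en\ge p+1$. Whenever $en\ge p+1$, Bernoulli's inequality gives $(en/p)^p\ge(1+1/p)^p\ge2$. Hence $2p\log(en/p)\ge2\log2>1$, and (4) implies (1). ∎

For completeness, we recall the one standard inequality used above, with its usual proof.

**Lemma A.1** (McDiarmid [4])**.** *Let $F$ be a bounded measurable function of independent random variables $x_1,\dots,x_n$ that changes by at most $c>0$ when any one argument is replaced. Then, with probability at least $1-\delta$,*

$$
F\le\mathbb EF+c\sqrt{n\log(1/\delta)/2}.
$$

**Proof.** Suppose $Y$ has mean zero and takes values in an interval of length $c$. The function $\psi(s)=\log\mathbb Ee^{sY}$ satisfies $\psi(0)=\psi'(0)=0$. Also $\psi''(s)\le c^2/4$, because $\psi''(s)$ is the variance of a distribution on that interval. Thus $\mathbb Ee^{sY}\le e^{s^2c^2/8}$.

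By independence, the increment $\mathbb E[F\mid x_1,\dots,x_i]-\mathbb E[F\mid x_1,\dots,x_{i-1}]$ is such a variable conditionally on $x_1,\dots,x_{i-1}$. These increments sum to $F-\mathbb EF$, so successive conditioning gives $\mathbb Ee^{s(F-\mathbb EF)}\le e^{ns^2c^2/8}$. For $t>0$, Markov's inequality with $s=4t/(nc^2)$ yields $\Pr(F-\mathbb EF>t)\le e^{-2t^2/(nc^2)}$. Take $t=c\sqrt{n\log(1/\delta)/2}$. ∎

## B The degenerate sample size

This section supports Remarks 4.6 and is not used in the proofs above. We show that (1) can fail when $en=p$, for values of $\zeta$ arbitrarily close to any given $\zeta_0>0$.

Let $d=m$ be large, and set

$$
n=\lceil\zeta_0m^2\log(m^2)/e\rceil,\qquad \zeta=\frac{en}{m^2\log(m^2)}.
$$

Then $p=en$, and $\zeta\to\zeta_0$ as $m\to\infty$. Take $W=I$, $g=\operatorname{ReLU}$, $u=(1,\dots,1)^\top$, and $y=0$. Let $x$ equal each standard basis vector with probability $1/(2n)$ and equal $0$ otherwise, so that $M=m$. Keep the neurons that are active on some sample, or only the first neuron if none is, and take $T=P^\top$. This is an ID with $\epsilon=0$ and $\|T\|_2=1$.

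Unless all $m$ basis vectors occur in the sample, $\mathcal R_{ID}\ge1/(2n)$. By a union bound over their positions, they all occur with probability at most $n^m(2n)^{-m}=2^{-m}$.

Now choose $\delta=1-2^{1-m}$, so that $\log(1/\delta)\le2^{2-m}$. For large $m$, (1) would assert that

$$
\mathcal R_{ID}\le4m\sqrt{2^{1-m}/n}<\frac1{2n}
$$

with probability at least $2^{1-m}$. This contradicts the preceding estimate.
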